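\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{task}{Separation Task}

\renewcommand{\AA}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Aug}{\operatorname{Aug}}
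\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\deq}{\overset{\mathrm{d}}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Theoretical Limits of Data Augmentation\\ as a Substitute for Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a fully-connected network (FCN) trained with data augmentation can be as sample-efficient as a convolutional network (CNN), and prove that it cannot. Consider any target that sums a fixed local function over a Gaussian image with $d$ pixels and is not a quadratic polynomial. A CNN trained by SGD learns it from $\mathcal{O}(1)$ noisy samples. An FCN trained by SGD from Gaussian initialization needs $\Omega(d)$ samples, even with all translations, flips and quarter turns of the data, and regardless of its width, depth and training time. Without augmentation it needs $\Omega(d^2)$. Both lower bounds are tight among rotation-equivariant algorithms. We then treat augmentation by an arbitrary permutation group, and show that the worst-case cost of learning an invariant cubic polynomial is $\Theta(r)$ samples, where $r$ is the number of orbits of the group on pairs of coordinates. The proofs rest on one observation: augmentation by a group breaks the rotation symmetry of training only down to the centralizer of that group.
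\end{abstract}

\section{Introduction}

Translation invariance can be given to a neural network in two ways. One can use a convolutional architecture, or one can train a generic network on translated copies of the data. Whether augmentation can substitute for architecture is a long-standing question; see \cite{BBHC25,Adl26} for recent experiments.

Much of the existing theory is favorable to augmentation. For kernel regression \cite{MMM21} and for infinitely wide networks \cite{MKG24}, full augmentation reproduces an invariant model. Under suitable assumptions the two approaches have the same equivariant stationary points \cite{NOF23}. Most recently, \cite{WPDK26} proved that augmentation matches weight sharing, up to logarithmic factors, for online SGD on a multi-index model.

On the other side, \cite{LZA21,WW23,LKW24} proved that FCNs need many more samples than CNNs. These results hold for every width, depth and training time, because they use only that training commutes with rotations of the input. But they do not allow augmentation. A translation does not commute with a general rotation, so augmented training lacks the symmetry on which the proofs depend. Since image models are routinely trained with augmentation, this leaves a basic question unanswered: does any separation of this generality survive it?

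Our starting point is an idea of Wang and Wu \cite{WW23}. They distinguished locality from weight sharing by finding the symmetries of training that each architecture leaves unbroken, and converting the size of that group into a number of samples. We apply this idea to an operation on the data.

\subsection{Our Results}

{\bf The symmetry that survives augmentation.}
An FCN trained with augmentation by a group $G$ remains equivariant under $Z(G)$, the group of orthogonal matrices commuting with $G$. For permutation groups we also prove a converse, so $Z(G)$ describes exactly what rotation-equivariant algorithms can do with augmentation. For translations, $Z(G)$ consists of the filters that change the Fourier phases of an image.

\medskip\noindent{\bf Separating convolution from augmentation.}
We consider all targets obtained by pooling a fixed local function over an image with $d$ pixels. For every such target that is not a polynomial of degree at most two, the number of samples needed for a small constant error is as follows.
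\begin{center}
\begin{tabular}{lc}
\hline
Learner & Samples\\ \hline
Best rotation-equivariant algorithm, no augmentation & $\Theta(d^2)$\\
Best rotation-equivariant algorithm, with translations, flips and turns & $\Theta(d)$\\
CNN trained by SGD, no augmentation & $\mathcal{O}(1)$\\ \hline
\end{tabular}
\end{center}
The lower bounds in the first two rows apply to FCNs. In fact, with $o(d)$ samples an augmented FCN learns nothing beyond the quadratic part of the target. For one explicit target, no linear augmentation that preserves the data distribution can remove the gap. We also give a separation for a classification task with non-Gaussian inputs and no label noise.

\medskip\noindent{\bf General permutation groups.}
Let $r(G)$ be the number of orbits of $G$ on pairs of coordinates. For every permutation group, the worst-case cost of learning an invariant cubic polynomial with augmentation is $\Theta(r(G))$ samples. Since $r(G)$ is also the number of parameters of an unrestricted $G$-equivariant linear layer, augmentation can supply the benefit of weight sharing but not that of locality.

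\paragraph*{Technical contribution.}
The targets in \cite{LZA21,WW23} are designed so that their orbits are easy to pack. To handle all local targets and all permutation groups, we replace packing by a bound on the correlation between a target and a random point of its orbit. For images, this correlation is small because a random phase change spreads each pixel over the whole image. For general groups, we construct a hard target from the irreducible decomposition of the input space.

\paragraph*{Related work.}
Appendix \ref{app:related} compares these results with the literature and gives the sources of the tools.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For functions, $\|\cdot\|$, $\ip{\cdot}{\cdot}$ and $\|\cdot\|_4$ refer to $L^2$ and $L^4$ of the standard Gaussian measure. The operator $\Pi$ is the orthogonal projection onto the complement of the polynomials of degree at most two. Let $\He_3(z)=z^3-3z$ and $[n]=\{1,\dots,n\}$. The orthogonal group is $O(d)$, and permutations of coordinates are identified with their matrices.

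\section{Preliminaries}

The training set is $S_n=((x_i,y_i))_{i\le n}$. Except in Section \ref{sec:detect}, the inputs are i.i.d.\ from $P=\cN(0,I_d)$, and $y_i=h^*(x_i)+\xi_i$ with independent noise $\xi_i\sim\cN(0,\sigma^2)$, $\sigma>0$. An algorithm $\AA$ maps a finite list of labeled points to a random element of $L^2(P)$. Its risk is
\[
\cR_n(\AA,h^*)=\EE\|\AA(S_n)-h^*\|^2 .
\]
For a matrix $U$, let $US$ be the list obtained by applying $U$ to every input in $S$. Given a group $K\subset O(d)$, we call $\AA$ \emph{$K$-equivariant} if $\AA(US)\circ U\deq\AA(S)$ for all $S$ and all $U\in K$. Rotation-equivariant means $O(d)$-equivariant.

\subsection{Network Architectures}\label{sec:arch}

\paragraph{FCNs.}
An FCN is any model $F_\vartheta(Wx)$ in which $W$ is initialized with i.i.d.\ centered Gaussian entries, independently of $\vartheta$. The upper layers $F_\vartheta$ are arbitrary. Training is by SGD with any loss, batch size, step sizes, momentum and weight decay. Replacing $(x,W)$ by $(Ux,WU^\top)$ preserves $Wx$ and the law of the initialization, and multiplies the gradient in $W$ by $U^\top$. By induction on the steps, training is $O(d)$-equivariant \cite{Ng04,LZA21}.

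\paragraph{CNNs.}
Pixels are indexed by the torus $\Gamma=\ZZ_N^D$, so $d=N^D$. Fix a window $B\subset\ZZ^D$ of $s$ points that are distinct modulo $N$, and let $x_{t+B}\in\RR^s$ be the patch at $t$. For $\varphi:\RR^s\to\RR$, define
\[
\cP\varphi(x)=\frac1{\sqrt d}\sum_{t\in\Gamma}\bigl(\varphi(x_{t+B})-\EE\varphi\bigr).
\]
This is global pooling, centered and scaled so that its output is of order one. Our CNN has $m$ channels:
\begin{equation}\label{eq:cnn}
h_\theta=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\cP\psi_{w_j},\qquad \psi_w(z)=\tanh\bigl(w^\top(z,1)\bigr),\quad w\in\RR^{s+1}.
\end{equation}

\subsection{Data Augmentation}

\begin{definition}[Augmented learner]
Let $G\subset O(d)$ be a group. An augmentation scheme is a finite list $(i_1,g_1),\dots,(i_T,g_T)$ in $[n]\times G$, which may be random but is independent of the data. It produces $\Aug(S_n)=((g_kx_{i_k},y_{i_k}))_{k\le T}$. A \emph{$G$-augmented learner} is an algorithm $S_n\mapsto\AA(\Aug(S_n))$ in which $\AA$ is $O(d)$-equivariant.
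\end{definition}

There is no bound on $T$. The definition therefore covers training on full orbits, as well as drawing new transformations in each of any number of epochs. Let $\cC_G(h^*,\epsilon)$ be the least $n$ for which some $G$-augmented learner has risk at most $\epsilon$. The learner may be tuned to $h^*$.

The \emph{centralizer} of $G$ is
\[
Z(G)=\{U\in O(d): Ug=gU\text{ for all }g\in G\}.
\]
The \emph{rank} $r(G)$ of a permutation group is its number of orbits on $[d]\times[d]$. A matrix commutes with $G$ exactly when its entries are constant on these orbits, so such matrices form a space of dimension $r(G)$. If $G$ has $\tau$ orbits on $[d]$, then $\tau^2\le r(G)$.

\section{The Symmetry That Survives Augmentation}\label{sec:sym}

The three statements of this section are proved in Appendix \ref{app:sym}.

\begin{lemma}[Residual symmetry]\label{lem:residual}
\textup{(a)} Every $G$-augmented learner is $Z(G)$-equivariant.

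\textup{(b)} Let $G$ be a permutation group and $n\ge\sqrt{r(G)}$. For every $Z(G)$-equivariant algorithm, some $G$-augmented learner has the same output law for almost every $S_n$.
\end{lemma}

\begin{remark}\label{rem:scope}
Our lower bounds use only $Z(G)$-equivariance. This property is preserved by averaging predictions over $G$ at test time. By the argument of Section \ref{sec:arch}, it also holds for any model $F_\vartheta((Wgx)_{g\in G})$, since $WU^\top gUx=Wgx$ for $U\in Z(G)$. The bounds thus cover exactly invariant networks, including CNNs whose first-layer filters are as large as the image.
\end{remark}

A $K$-equivariant algorithm has the same risk on every $h^*\circ U$ with $U\in K$. The next lemma shows that this is costly when two random points of the orbit are almost uncorrelated.

\begin{lemma}[Lower bound from overlaps]\label{lem:overlap}
Let $U$ be Haar distributed on a compact group $K\subset O(d)$, and let $f$ be either $h^*$ or $\Pi h^*$. Suppose that $M\ge1$, $\omega\ge0$ and $v>0$ satisfy
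\[
\EE\exp\bigl(\lambda\ip{f}{f\circ U}\bigr)\le M\exp(\lambda\omega+\lambda^2v/2)\qquad\text{for all }\lambda>0.
\]
Then every $K$-equivariant algorithm satisfies
\[
\cR_n(\AA,h^*)\ge\|f\|^2-\omega-\sqrt{v\bigl(n\|h^*\|^2/\sigma^2+2\log M\bigr)}.
\]
\end{lemma}

In the other direction, a learner can search over $Z(G)$. This is slow, but it will show that our lower bounds have the right order.

\begin{proposition}[Upper bound of augmented learners]\label{prop:upper}
Let $G$ be a permutation group, and let $\cF$ be a finite set of polynomials of degree at most $k$ and norm at most $R$. There is $C=C(k,R,\sigma)$ such that, if $\epsilon\in(0,1/2]$ and
\[
n\ge C\epsilon^{-2}\bigl(r(G)\log(1/\epsilon)+\log|\cF|\bigr),
\]
then one $G$-augmented learner has risk at most $2\min_{f\in\cF}\|f-h^*\|^2+\epsilon$ for every $h^*$ with $\|h^*\|_4\le R$.
\end{proposition}

\section{Separating Convolution from Augmentation}\label{sec:sep}

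\begin{task}
Fix any $\varphi:\RR^s\to\RR$ with $\|\varphi\|_4<\infty$. The target is $h^*=\cP\varphi$. Write $\cV=\|\Pi h^*\|^2$ for the error of its best quadratic approximation.
\end{task}

Since $\cV=\sum_t\EE[(\Pi\varphi)(x_B)\,(\Pi\varphi)(x_{t+B})]$ and disjoint patches contribute zero, $\cV$ does not depend on $d$ once $N$ is large. The function $\varphi$ may itself be a deep network with receptive field $B$.

For augmentation, fix a group $H$ of automorphisms of $\Gamma$ that contains $t\mapsto-t$, and let $q=|H|$. Let $G_H$ be the group of pixel permutations $t\mapsto At+b$ with $A\in H$ and $b\in\Gamma$. In two dimensions, the translations, flips and quarter turns generate such a group with $q=8$. A learner that uses only some of these maps is also $G_H$-augmented. All proofs for this section are in Appendix \ref{app:sep}.

\subsection{CNNs vs. Augmented FCNs}

Initialize \eqref{eq:cnn} with $a_j=0$ and independent $w_j\sim\cN(0,I_{s+1})$. Let $\AA^{\mathrm{cnn}}$ train all parameters by one pass of SGD on the loss $\frac12(h_\theta(x)-y)^2$ with step size $n^{-1/2}$, and return $\frac1n\sum_{i=0}^{n-1}h_{\theta_i}$. This algorithm does not depend on $\varphi$. Put
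\[
\Delta(R)=\inf_{\sup|\alpha|\le R}\bigl\|\varphi-\EE_{w\sim\cN(0,I_{s+1})}[\alpha(w)\psi_w]\bigr\|^2 .
\]

\begin{theorem}[Upper bound of CNNs]\label{thm:cnn}
There is $C=C(s,\sigma,\|\varphi\|_4)$ such that, for all $d$, all $m\ge n^{3/2}$ and all $R\ge1$,
\[
\cR_n(\AA^{\mathrm{cnn}},h^*)\le C\bigl(\Delta(R)+R^2/\sqrt n\bigr).
\]
Moreover, $\Delta(R)\to0$ as $R\to\infty$. Hence any accuracy is reached with numbers of samples, channels and steps that do not depend on $d$.
\end{theorem}

\begin{theorem}[Lower bound of augmented FCNs]\label{thm:aug}
Every $Z(G_H)$-equivariant algorithm, and in particular every FCN trained with augmentation by $G_H$, satisfies
\[
\cR_n(\AA,h^*)\ge\cV-s^3\|\varphi\|^2\sqrt{\frac qd\Bigl(\frac{n\|h^*\|^2}{\sigma^2}+2\log(2d)\Bigr)} .
\]
\end{theorem}

Since $\|h^*\|\le s\|\varphi\|$ (Lemma \ref{lem:moments}), the risk is at least $\cV-o(1)$ whenever $n=o(\sigma^2d)$.

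\paragraph*{Proof idea.}
Multiply the Fourier coefficients of the image by random signs, with one sign for each orbit of $H$ on frequencies. This commutes with all the augmentations and hides at least $d/q$ bits from the learner. These signs play the role that swaps of neighboring pixels play for locally-connected networks in \cite{WW23}. The resulting matrix $U$ has entries of order $d^{-1/2}$. The overlap of $\Pi h^*$ with $(\Pi h^*)\circ U$ is controlled by $d^{-1}\sum_{i,j}|U_{ij}|^3$, and is therefore small.

\medskip
One might hope to do better with a larger set of augmentations. In general there is none to use.

\begin{proposition}\label{prop:rigid}
Let $N\ge3$, let $e_1,\dots,e_D$ be the unit vectors of $\ZZ^D$, and take $B=\{0,e_1,\dots,e_D\}$ and $\varphi(x_B)=\He_3(x_0)\bigl(1+\sum_{j=1}^Dj\,x_{e_j}\bigr)$. Then $\cV\ge6$, and the only linear maps $g$ with $(gx,y)\deq(x,y)$ are the translations. Thus Theorem \ref{thm:aug} applies to every linear augmentation that preserves the data distribution.
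\end{proposition}

\subsection{Augmented FCNs vs. FCNs}

To measure what augmentation does provide, we extend the quadratic lower bounds of \cite{LZA21,WW23} to the same family of targets.

\begin{theorem}[Lower bound of FCNs]\label{thm:fcn}
There is an absolute constant $C$ such that, for $d\ge3$, every $O(d)$-equivariant algorithm satisfies
\[
\cR_n(\AA,h^*)\ge\cV-Cs^3\|\varphi\|^2\Bigl(\frac1{\sqrt d}+\frac{\sqrt n\,\|h^*\|}{\sigma d}\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:table}
Fix $D,B,\varphi,\sigma,q$ and $\epsilon>0$, and let $N\to\infty$. If $\epsilon<\cV$, then
\[
\cC_{\{I\}}(h^*,\epsilon)=\Theta(d^2),\qquad \cC_{G_H}(h^*,\epsilon)=\Theta(d).
\]
If $\cV=0$, then $\cC_{G_H}(h^*,\epsilon)=\mathcal{O}(1)$.
\end{corollary}

The last statement shows that degree three is the exact threshold. An invariant quadratic form depends only on the power spectrum, which phase changes do not affect.

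\subsection{A Detection Task Without Label Noise}\label{sec:detect}

The separation also holds for a task in the spirit of \cite{LKW24}, in which a small object appears at a random position. Draw $y\in\{\pm1\}$ and $t\in\Gamma$ uniformly and $z\sim\cN(0,I_d)$, all independently. With $\delta_t\in\RR^d$ the indicator of pixel $t$, set
\[
x=\beta y\,\delta_t+z,\qquad \beta=5\sqrt{\log d}.
\]
A predictor classifies by its sign.

\begin{theorem}\label{thm:detect}
\textup{(a)} Initialize the one-filter CNN $x\mapsto a(\max_twx_t+\min_twx_t)$ at $a=0$ and $w\sim\cN(0,1)$. After one SGD step on the square loss of one sample, its expected classification error is at most $4/d$.

\textup{(b)} Fix $q$. If $n+1\le d/(4q\beta^6)$, then every $Z(G_H)$-equivariant algorithm has expected classification error at least $1/2-o(1)$ as $d\to\infty$.
\end{theorem}

\section{General Permutation Groups}\label{sec:general}

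The orders $d^2$ and $d$ in Corollary \ref{cor:table} are the ranks of the trivial group and of the translation group. The same rule holds for every permutation group.

\begin{theorem}[The cost of augmentation]\label{thm:rank}
Let $G$ be a permutation group on $[d]$ with rank $r$.

\textup{(a)} Every polynomial $h^*$ of degree at most three with $\|h^*\|\le1$ has $\cC_G(h^*,1/2)\le C(\sigma)\,r$.

\textup{(b)} If $r\ge2^{14}$, there is a $G$-invariant polynomial $h^*$ of degree at most three, with $\|h^*\|=1$, such that every $Z(G)$-equivariant algorithm satisfies
\[
\cR_n(\AA,h^*)\ge1-\sqrt{\frac{72\,n}{\sigma^2r}} .
\]
In particular, $\cC_G(h^*,1/2)\ge\sigma^2r/288$.
\end{theorem}

\paragraph*{Proof idea.}
A large centralizer is not enough, because it may fix every invariant function. For example, the group of diagonal sign matrices is its own centralizer. We show that this degeneracy cannot dominate for permutation groups. If repeated irreducible components account for a constant fraction of $r$, we mix their copies and detect the mixing with a quadratic invariant. Otherwise many components occur only once, and we flip their signs. A flip that no cubic invariant detects must preserve $\sum_i\He_3(x_i)$, and so must be a permutation. Few permutations commute with $G$. Appendix \ref{app:general} gives the details.

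\paragraph*{Examples.}
If $G$ acts freely on the coordinates, then $r=d^2/|G|$. Translations of an image with $p$ pixels and $c$ colors thus give $r=c^2p$. Reordering a set of $p\ge2$ elements with $c$ features each gives $r=2c^2$. Relabeling the nodes of a $p\times p$ adjacency matrix gives $r=15$ for $p\ge4$ \cite{MBSL19}. So the statistical obstruction grows with the size of an image, but not with the size of a set or a graph.

\section{Conclusion}

Augmentation reduces the symmetry of training from $O(d)$ to the centralizer of the augmentation group, and the rank of the group measures the cost of what remains. For images, this leaves a gap of order $d$ between augmented FCNs and CNNs with small filters.

Three questions are not settled here. First, our lower bounds do not cover Adam or non-Gaussian initialization, which are not rotation-equivariant. Second, they say nothing about masking or zero-padded cropping: a matrix commuting with all translations and with the mask of one pixel is scalar. Third, the matching upper bounds use an exhaustive search, and we do not know whether SGD on an augmented FCN attains them.

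\begin{thebibliography}{WPDK26}\small
\bibitem[AB22]{AB22} E. Abbe and E. Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
\bibitem[Adl26]{Adl26} A. M. Adly. Measuring the symmetry--data exchange rate. arXiv:2606.01090.
\bibitem[Arc94]{Arc94} M. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.}, 1994.
\bibitem[BBHC25]{BBHC25} J. Brehmer, S. Behrends, P. de Haan and T. Cohen. Does equivariance matter at scale? \emph{TMLR}, 2025.
\bibitem[BNR20]{BNR20} A. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2020.
\bibitem[CDL20]{CDL20} S. Chen, E. Dobriban and J. H. Lee. A group-theoretic framework for data augmentation. NeurIPS, 2020.
\bibitem[Dan17]{Dan17} A. Daniely. SGD learns the conjugate kernel class of the network. NeurIPS, 2017.
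\bibitem[FCW21]{FCW21} A. Favero, F. Cagnetta and M. Wyart. Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. NeurIPS, 2021.
\bibitem[GW09]{GW09} R. Goodman and N. Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
\bibitem[Hor91]{Hor91} K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks}, 1991.
\bibitem[Jan97]{Jan97} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge, 1997.
\bibitem[LKW+24]{LKW24} A. Lahoti, S. Karp, E. Winston, A. Singh and Y. Li. Role of locality and weight sharing in image-based tasks: a sample complexity separation between CNNs, LCNs, and FCNs. ICLR, 2024.
\bibitem[LM19]{LM19} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 2019.
\bibitem[LZA21]{LZA21} Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
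\bibitem[MBSL19]{MBSL19} H. Maron, H. Ben-Hamu, N. Shamir and Y. Lipman. Invariant and equivariant graph networks. ICLR, 2019.
\bibitem[Mec19]{Mec19} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge, 2019.
\bibitem[MKG24]{MKG24} P. Misof, P. Kessel and J. Gerken. Equivariant neural tangent kernels. arXiv:2406.06504.
\bibitem[MM22]{MM22} T. Misiakiewicz and S. Mei. Learning with convolution and pooling operations in kernel methods. NeurIPS, 2022.
\bibitem[MMM21]{MMM21} S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.
\bibitem[MS21]{MS21} E. Malach and S. Shalev-Shwartz. Computational separation between convolutional and fully-connected networks. ICLR, 2021.
\bibitem[MW26]{MW26} F. Mori and M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118.
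\bibitem[Ng04]{Ng04} A. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML, 2004.
\bibitem[NOF23]{NOF23} O. Nordenfors, F. Ohlsson and A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.
\bibitem[OL81]{OL81} A. Oppenheim and J. Lim. The importance of phase in signals. \emph{Proc. IEEE}, 1981.
\bibitem[RZ16]{RZ16} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem[Ser77]{Ser77} J.-P. Serre. \emph{Linear Representations of Finite Groups}. Springer, 1977.
\bibitem[SMB22]{SMB22} H. Shao, O. Montasser and A. Blum. A theory of PAC learnability under transformation invariances. NeurIPS, 2022.
\bibitem[TWJ26]{TWJ26} B. Tahmasebi, M. Weber and S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418.
\bibitem[WPDK26]{WPDK26} J. Waber, V. Piccolo, Y. Dandi and F. Krzakala. Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420.
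\bibitem[WW23]{WW23} Z. Wang and L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404.
\bibitem[XP22]{XP22} L. Xiao and J. Pennington. Synergy and symmetry in deep learning: interactions between the data, model, and inference algorithm. ICML, 2022.
\bibitem[XR17]{XR17} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Related Works}\label{app:related}

\paragraph*{Lower bounds from equivariance.}
The reduction from a target to its orbit is due to \cite{Ng04}. It was developed for CNNs in \cite{LZA21}, which also symmetrizes algorithms with Haar measure, as we do in Proposition \ref{prop:upper}. The symmetry groups of several architectures are compared in \cite{XP22}, and \cite{WW23,LKW24} turn such comparisons into sample complexity separations. None of these lower bounds allows augmentation. The hardness results of \cite{MS21,AB22} concern population gradients, which augmentation by a true symmetry leaves unchanged. They limit gradient size, precision or running time, rather than the number of samples. The dynamics of online SGD for convolutional and locally-connected students are studied in \cite{MW26}.

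\paragraph*{Augmentation and invariance.}
The statistical benefits of augmentation are quantified in \cite{CDL20,MMM21,TWJ26}, and \cite{SMB22} studies its optimality in distribution-free PAC learning. For kernel regression, local kernels are known to outperform global invariant ones \cite{FCW21,MM22}. Those results are the closest antecedents of Theorem \ref{thm:aug}, but they do not constrain networks that learn features. The closest result with feature learning is \cite{WPDK26}. Its convolutional student has a full-size filter, so the equivalence proved there is consistent with Remark \ref{rem:scope}. We know of no earlier sample lower bound that separates CNNs from augmented FCNs of arbitrary size and training time, and of no earlier version of Theorem \ref{thm:rank}.

\paragraph*{Sources of the tools.}
The change of measure in Lemma \ref{lem:overlap} is that of \cite{RZ16,XR17}, applied to two posterior samples. The correlation inequality used in Lemma \ref{lem:cubic} is of the type proved in \cite{Arc94}. Theorem \ref{thm:cnn} follows the standard analysis of SGD near initialization \cite{Dan17}, with estimates made uniform in $d$. Theorem \ref{thm:detect}(b) uses the classical second-moment method. The importance of Fourier phases, and their recovery from third-order invariants, are familiar in signal processing \cite{OL81,BNR20}.

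\section{Technical Background}

We use the following standard facts.

\begin{itemize}
\item[(F1)] \emph{Hermite expansion} \cite{Jan97}. A square-integrable function $f$ of a standard Gaussian vector is described by symmetric tensors $T_j$ of order $j\ge0$, with $\|f\|^2=\sum_j|T_j|^2$. The projection $\Pi$ deletes $T_0,T_1,T_2$. For orthogonal $U$, the tensors of $f\circ U$ are $(U^\top)^{\otimes j}T_j$. If $X,Y$ are standard and jointly Gaussian with $\Sigma=\EE XY^\top$, then $\EE f(X)f(Y)=\sum_j\ip{T_j}{\Sigma^{\otimes j}T_j}$. A polynomial of degree at most $k$ satisfies $\|f\|_4\le3^{k/2}\|f\|$.
\item[(F2)] \emph{Change of measure.} For probability measures $\mu,\nu$ and bounded $F$, we have $\EE_\mu F\le \mathrm{KL}(\mu\|\nu)+\log\EE_\nu e^F$.
\item[(F3)] \emph{Median of means} \cite{LM19}. There is an absolute constant $C$ such that, given $n\ge C(1+v/\alpha^2)\log(2/\gamma)$ i.i.d.\ variables of variance at most $v$, the median of means is within $\alpha$ of their expectation with probability at least $1-\gamma$.
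\item[(F4)] \emph{Concentration} \cite[Chapter 5]{Mec19}. Let $U$ be Haar on $SO(d)$ with $d\ge3$, and let $F$ be $L$-Lipschitz for $\|\cdot\|_F$. Then $\EE e^{\lambda(F(U)-\EE F(U))}\le e^{C\lambda^2L^2/d}$ for an absolute constant $C$.
\end{itemize}

\begin{lemma}\label{lem:moments}
For every $\varphi$, we have $\|\cP\varphi\|\le s\|\varphi\|$ and $\|\cP\varphi\|_4\le3s\|\varphi\|_4$.
\end{lemma}
\begin{proof}
Each patch meets fewer than $s^2$ others. We can therefore split the patches into $s^2$ classes of pairwise disjoint patches. A class of size $d_c$ contributes a sum of $d_c$ independent centered variables. This sum has $L^2$ norm at most $\sqrt{d_c}\|\varphi\|$ and fourth moment at most $3d_c^2(2\|\varphi\|_4)^4$. Now use the triangle inequality, $\sum_c\sqrt{d_c}\le s\sqrt d$, and $2\cdot3^{1/4}\le3$.
\end{proof}

\begin{lemma}\label{lem:perm}
Let $p(x)=\sum_i\He_3(x_i)$. If $U\in O(d)$ and $p\circ U=p$, then $U$ is a permutation matrix.
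\end{lemma}
\begin{proof}
By (F1), $\ip{p}{p\circ U}=6\sum_{i,j}U_{ij}^3$, while $\|p\|^2=6d=6\sum_{i,j}U_{ij}^2$. So $\sum_{i,j}U_{ij}^2(1-U_{ij})=0$. Every term is nonnegative, and hence all entries lie in $\{0,1\}$.
\end{proof}

\begin{lemma}\label{lem:trace}
If $U$ is Haar on $O(k)$, then $\EE e^{\lambda\tr U}\le e^{\lambda^2/2}$.
\end{lemma}
\begin{proof}
Odd moments vanish because $-U\deq U$. The moment $\EE(\tr U)^{2j}=\tr\EE U^{\otimes2j}$ is the dimension of the space of $O(k)$-invariant tensors of order $2j$. By the first fundamental theorem of invariant theory \cite[Chapter 5]{GW09}, this space is spanned by $(2j-1)!!$ pairings. So each even moment is at most that of $\cN(0,1)$.
\end{proof}

\section{Residual Symmetry: Proofs of Section \ref{sec:sym}}\label{app:sym}

\subsection{Proof of Lemma \ref{lem:residual}}

(a) For $U\in Z(G)$ and each realization of the scheme, $\Aug(US)=U\Aug(S)$. Hence $\AA(\Aug(US))\circ U\deq\AA(\Aug(S))$.

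(b) Let $\BB$ be $Z(G)$-equivariant. Use the scheme that lists $[n]\times G$ in a fixed order. Given any list $((z_{i,g},y_{i,g}))$ of this length, consider the matrices $V\in O(d)$ satisfying
\begin{equation}\label{eq:frame}
Vz_{i,g}=gVz_{i,I}\qquad\text{for all }i,g.
\end{equation}
If the $z_{i,g}$ span $\RR^d$ and a solution $V$ exists, let $\AA$ output $\BB\bigl((Vz_{i,I},y_{i,I})_{i\le n}\bigr)\circ V$. On all other lists, let it output $0$.

We check that the choice of $V$ does not matter. Let $V'$ be another solution, and put $x_i=Vz_{i,I}$ and $U=V'V^{-1}$. Then $Ugx_i=gUx_i$ for all $i,g$. Consequently $Ug(g'x_i)=gg'Ux_i=gU(g'x_i)$ for all $g,g'\in G$. The vectors $g'x_i$ span $\RR^d$, so $U\in Z(G)$. Equivariance of $\BB$ now shows that $V$ and $V'$ give the same output law.

Rotating the list by $Q\in O(d)$ replaces each solution $V$ by $VQ^{-1}$. Thus $\AA$ is $O(d)$-equivariant.

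On $\Aug(S_n)$, the matrix $V=I$ solves \eqref{eq:frame}. It remains to see that the vectors $gx_i$ span $\RR^d$ almost surely. Since $n\ge\tau$, they span for one choice of inputs, namely one containing a basis vector from each orbit. So some $d\times d$ minor is a nonzero polynomial in the inputs, and it vanishes with probability zero. \qed

\subsection{Proof of Lemma \ref{lem:overlap}}

Draw $U$ independently of $S_n$ and put $S'=U^{-1}S_n$. Given $U$, this is a training set for $h^*\circ U$, and $\AA(S')\deq\AA(S_n)\circ U$. The projection $\Pi$ is a contraction and commutes with rotations, and the posterior mean minimizes squared error. Hence
\[
\cR_n(\AA,h^*)=\EE\|\AA(S')-h^*\circ U\|^2\ge\|f\|^2-\EE\bigl\|\EE[f\circ U\mid S']\bigr\|^2 .
\]
Let $U'$ be a conditionally independent copy of $U$ given $S'$. The last expectation equals $\EE\ip{f\circ U}{f\circ U'}$.

Let $Q_h$ be the law of a training set with target $h$. By data processing and the formula for the divergence between Gaussians, the mutual information satisfies
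\[
I(U;U')\le I(U;S')\le\EE\,\mathrm{KL}(Q_{h^*\circ U}\|Q_0)=\frac{n\|h^*\|^2}{2\sigma^2}.
\]
Under the product of the marginals of $U$ and $U'$, the matrix $U'U^{-1}$ is Haar. Also $\ip{f\circ U}{f\circ U'}=\ip{f}{f\circ(U'U^{-1})}$. So (F2) and the hypothesis give
\[
\lambda\,\EE\ip{f\circ U}{f\circ U'}\le\frac{n\|h^*\|^2}{2\sigma^2}+\log M+\lambda\omega+\frac{\lambda^2v}2 .
\]
Divide by $\lambda$ and take the infimum over $\lambda>0$. \qed

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

The group $Z(G)$ lies in the unit ball of an $r(G)$-dimensional space with norm $\|\cdot\|_{\op}$. For $\delta\in(0,1)$, it therefore has a $\delta$-net $\cU\subset Z(G)$ of size at most $(3/\delta)^{r(G)}$.

Draw $V$ from Haar measure on $Z(G)$, and form the candidates $c=f\circ(UV)$ for $(f,U)\in\cF\times\cU$. Estimate each value $\EE(y-c(x))^2=\|c-h^*\|^2+\sigma^2$ by the median of means. Output the candidate with the smallest estimate, breaking ties by a fixed order on $\cF\times\cU$.

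For $Q\in Z(G)$, running this rule on $QS_n$ with $V$ and then composing with $Q$ is the same as running it on $S_n$ with $VQ$. The rule is thus $Z(G)$-equivariant. By Lemma \ref{lem:residual}(b), it is realized by a $G$-augmented learner.

Condition on $V$. Some $U\in\cU$ has $\|UV-I\|_{\op}\le\delta$, and then $\|(UV)^{\otimes j}-I\|_{\op}\le j\delta$. By (F1), $\|f\circ(UV)-f\|\le k\delta R$ for all $f\in\cF$. Each variable $(y-c(x))^2$ has variance at most $(R+2\sigma+3^{k/2}R)^4$. If all estimates are accurate to $\epsilon/8$, the squared error of the output is at most
\[
2\min_{f\in\cF}\|f-h^*\|^2+2k^2\delta^2R^2+\epsilon/4 .
\]
In every case it is at most $4R^2$. Choose $\delta$ proportional to $\sqrt\epsilon$ so that $2k^2\delta^2R^2\le\epsilon/4$. By (F3) and a union bound, the stated sample size makes the probability of an inaccurate estimate at most $\epsilon/(8R^2)$. \qed

\section{Convolution vs. Augmentation: Proofs of Section \ref{sec:sep}}\label{app:sep}

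\subsection{Proof of Theorem \ref{thm:cnn}}

Here $C$ depends only on $s,\sigma,\|\varphi\|_4$ and may change between lines. Let $\eta=n^{-1/2}$. Let $a^i$ and $W^i=(w^i_j)_j$ be the parameters after $i$ steps, and let $\EE_i$ condition on the initialization and these steps. Put
\[
\Psi_i=m^{-1/2}(\cP\psi_{w^i_j})_{j\le m},\qquad h_i=(a^i)^\top\Psi_i,\qquad \rho_i=h_i(x_{i+1})-y_{i+1}.
\]
Lemma \ref{lem:moments} and $|\psi_w|\le1$ give
\begin{equation}\label{eq:fourth}
\bigl\|\,|\Psi_i|\,\bigr\|_4\le3s,\qquad(\EE_i\rho_i^4)^{1/4}\le C(1+|a^i|).
\end{equation}

\noindent\underline{\em Step I: The output layer.}
Let $b\in\RR^m$ depend only on the initialization, with $|b|\le R$. Set $f_i=b^\top\Psi_i$ and $\kappa=\max_{i<n}\EE\|f_i-h^*\|^2$. The update is $a^{i+1}=a^i-\eta\rho_i\Psi_i(x_{i+1})$. By \eqref{eq:fourth},
\begin{align*}
\EE_i|a^{i+1}-b|^2&\le|a^i-b|^2-2\eta\ip{h_i-h^*}{h_i-f_i}+C\eta^2(1+|a^i|^2)\\
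&\le(1+C/n)|a^i-b|^2-\eta\|h_i-h^*\|^2+\eta\|f_i-h^*\|^2+CR^2/n .
\end{align*}
Dropping the negative term and iterating gives $\EE|a^i-b|^2\le C(R^2+\sqrt n\,\kappa)$ for $i\le n$. Substitute this back and sum over $i$ to obtain
\begin{equation}\label{eq:regret}
\frac1n\sum_{i<n}\EE\|h_i-h^*\|^2\le C\bigl(R^2/\sqrt n+\kappa\bigr).
\end{equation}
The choice $b=0$, $R=1$ has $\kappa=\|h^*\|^2$, and shows also that $\EE|a^i|^2\le C\sqrt n$.

\medskip\noindent\underline{\em Step II: The filters.}
The update is $w_j^{i+1}=w_j^i-\eta m^{-1/2}\rho_ia^i_j\,\cP(\nabla_w\psi_{w_j^i})(x_{i+1})$. Each coordinate of $\cP(\nabla_w\psi_w)$ has norm at most $s$, by Lemma \ref{lem:moments}. Cauchy--Schwarz gives
\[
\EE\|W^{i+1}-W^i\|_F\le C\eta m^{-1/2}\,\EE\bigl[(1+|a^i|)|a^i|\bigr]\le Cm^{-1/2}.
\]
Since $\|\cP\psi_w-\cP\psi_{w'}\|\le s|w-w'|$, we have $\|f_i-f_0\|\le sRm^{-1/2}\|W^i-W^0\|_F$. We also have $\|f_i-f_0\|\le2sR$. Multiplying the two bounds,
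\[
\EE\|f_i-f_0\|^2\le CR^2n/m\le CR^2/\sqrt n .
\]

\noindent\underline{\em Step III: Approximation.}
Given $\alpha$ with $\sup|\alpha|\le R$, take $b_j=\alpha(w_j^0)/\sqrt m$. Then $f_0=\cP\bigl(\frac1m\sum_j\alpha(w_j^0)\psi_{w_j^0}\bigr)$. Independence of the filters gives
\[
\EE\|f_0-h^*\|^2\le s^2\bigl(\|\varphi-\EE_w[\alpha(w)\psi_w]\|^2+R^2/m\bigr).
\]
Together with Step II, this bounds $\kappa$. Insert the bound in \eqref{eq:regret}, take the infimum over $\alpha$, and use convexity of the squared norm. This proves the risk bound.

Finally, suppose that a function is orthogonal to $\EE_w[\alpha(w)\psi_w]$ for every bounded $\alpha$. It is then orthogonal to $\psi_w$ for almost every $w$, and by continuity for every $w$. Neurons with a bounded nonconstant activation span a dense subspace of $L^2(\mu)$ for every finite measure $\mu$ \cite[Theorem 1]{Hor91}. So the function is zero, and $\Delta(R)\to0$. \qed

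\subsection{Proofs of Theorems \ref{thm:aug} and \ref{thm:fcn}}

Both proofs use the following estimate. Write $\Lambda(U)=d^{-1}\sum_{i,j}|U_{ij}|^3$.

\begin{lemma}\label{lem:cubic}
Let $f=\Pi h^*$. For every $U\in O(d)$, we have $|\ip{f}{f\circ U}|\le s^3\|\varphi\|^2\Lambda(U)$.
\end{lemma}
\begin{proof}
We have $f=\cP\bar\varphi$ with $\bar\varphi=\Pi\varphi$. The patches $(Ux)_{t+B}$ and $x_{t'+B}$ are standard Gaussian. Their cross-covariance is the $s\times s$ block $\Sigma=U_{t+B,\,t'+B}$, and $\|\Sigma\|_{\op}\le1$. Since $\bar\varphi$ has no Hermite components of order below three, (F1) and H\"older's inequality give
\[
\bigl|\EE\,\bar\varphi((Ux)_{t+B})\,\bar\varphi(x_{t'+B})\bigr|\le\|\varphi\|^2\|\Sigma\|_F^3\le s\|\varphi\|^2\sum_{a,b}|\Sigma_{ab}|^3 .
\]
Each entry of $U$ lies in exactly $s^2$ of these blocks. Sum over $t,t'$ and divide by $d$.
\end{proof}

\begin{lemma}\label{lem:signs}
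There is a finite group $K\subset Z(G_H)$ of matrices of the form $U_{t,t'}=u(t-t')$ with the following properties. Each satisfies $\sum_tu(t)=\pm1$ and $\sum_tu(t)^2=1$. For uniform $U\in K$,
\[
\EE e^{\lambda u(t)}\le e^{\lambda^2q/(2d)}\qquad\text{for all }t\in\Gamma,\ \lambda\in\RR.
\]
\end{lemma}
\begin{proof}
The group $H$ acts on the $d$ characters of $\Gamma$ by $\chi\mapsto\chi\circ A$. Each orbit $O$ has at most $q$ elements. It is closed under complex conjugation, because $H$ contains $t\mapsto-t$. Given one sign $\varepsilon_O$ per orbit, set
\[
u(t)=\sum_O\varepsilon_Oc_O(t),\qquad c_O(t)=\frac1d\sum_{\chi\in O}\chi(t)\in\RR .
\]
The characters form an orthogonal eigenbasis of $U$, with eigenvalue $\varepsilon_O$ on $O$. These matrices are therefore orthogonal and form a group. This gives $\sum_tu(t)^2=1$, and the constant character gives $\sum_tu(t)=\pm1$. Since $u(At)=u(t)$ for $A\in H$, each $U$ commutes with $G_H$.

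For uniform $U$, the signs are independent and $\sum_Oc_O(t)^2\le\sum_O|O|^2/d^2\le q/d$. The last claim follows from $\cosh z\le e^{z^2/2}$.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:aug}.}
For $U$ in the group of Lemma \ref{lem:signs}, $\Lambda(U)=\sum_t|u(t)|^3\le\max_t|u(t)|$. Hence, for $\lambda>0$,
\[
\EE e^{\lambda\Lambda(U)}\le\sum_t\EE\bigl(e^{\lambda u(t)}+e^{-\lambda u(t)}\bigr)\le2d\,e^{\lambda^2q/(2d)} .
\]
By Lemma \ref{lem:cubic}, Lemma \ref{lem:overlap} applies with $M=2d$, $\omega=0$ and $v=s^6\|\varphi\|^4q/d$. \qed

\paragraph*{Proof of Theorem \ref{thm:fcn}.}
Take $K=SO(d)$. Since $\EE U_{11}^4=3/(d(d+2))$, we have $\EE\Lambda(U)\le d(3/d^2)^{3/4}\le3/\sqrt d$. On the convex set $\{U:\|U\|_{\op}\le1\}$,
\[
\|\nabla\Lambda(U)\|_F=\frac3d\Bigl(\sum_{i,j}U_{ij}^4\Bigr)^{1/2}\le\frac3{\sqrt d}.
\]
By (F4) and Lemma \ref{lem:cubic}, Lemma \ref{lem:overlap} applies with $M=1$, $\omega=3s^3\|\varphi\|^2/\sqrt d$ and $v=Cs^6\|\varphi\|^4/d^2$. \qed

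\subsection{Proofs of Proposition \ref{prop:rigid} and Corollary \ref{cor:table}}

\paragraph*{Proof of Proposition \ref{prop:rigid}.}
The Hermite components of $\sqrt d\,h^*$ are $\sum_t\He_3(x_t)$, of order three, and $\sum_{t,j}j\He_3(x_t)x_{t+e_j}$, of order four. The first gives $\cV\ge6$.

If $(gx,y)\deq(x,y)$, then $g$ is orthogonal and $h^*\circ g=h^*$. So $g$ preserves both components. By Lemma \ref{lem:perm}, $(gx)_t=x_{\pi(t)}$ for a permutation $\pi$. The functions $\He_3(x_t)x_{t'}$ with $t\ne t'$ are orthogonal. Comparing their coefficients gives $\pi(t+e_j)=\pi(t)+e_j$ for all $t,j$. Hence $\pi$ is a translation. \qed

\paragraph*{Proof of Corollary \ref{cor:table}.}
The lower bounds follow from Theorems \ref{thm:aug} and \ref{thm:fcn}. For the upper bounds we may assume $\epsilon\le1$. Choose a polynomial $\varphi_0$ with $2s^2\|\varphi-\varphi_0\|^2\le\epsilon/2$. Apply Proposition \ref{prop:upper} with $\cF=\{\cP\varphi_0\}$ and accuracy $\epsilon/2$. By Lemma \ref{lem:moments}, $k$ and $R$ can be chosen independently of $d$. The trivial group has rank $d^2$, and the translation subgroup of $G_H$ has rank $d$.

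If $\cV=0$, then $h^*$ is the sum of a constant, a multiple of $\sum_tx_t$, and a quadratic form whose matrix is a convolution. An orthogonal matrix $V$ that commutes with translations is itself a convolution. It preserves the quadratic form and changes at most the sign of $\sum_tx_t$. So one of the two functions $h^*\circ(\pm V)$ equals $h^*$. The proof in Appendix \ref{app:upper} now works for the translation group with $\cF=\{h^*\}$ and $\cU=\{\pm I\}$. It needs only $\mathcal{O}(1)$ samples, because the proof of Lemma \ref{lem:residual}(b) uses only $n\ge\tau$, and here $\tau=1$. \qed

\subsection{Proof of Theorem \ref{thm:detect}}

(a) Let $F(x)=\max_tx_t+\min_tx_t$. The network equals $awF(x)$. After one step of size $\eta>0$, it equals $\eta w^2y_1F(x_1)F(x)$. With probability at least $1-2/d$, we have $\max_t|z_t|\le2\sqrt{\log d}$, and then $yF(x)\ge\beta-4\sqrt{\log d}>0$. Apply this to the training point and to the test point.

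(b) Draw $U$ uniformly from the group of Lemma \ref{lem:signs}, and apply it to the $n$ training inputs and the test input. By equivariance, the expected error does not change. Let $Q$ be the resulting law of these $n+1$ labeled points. Let $Q_0$ be the law under which all inputs are standard Gaussian and all labels are independent fair signs. Under $Q_0$, every classifier has error $1/2$. It suffices to prove $\chi^2(Q\|Q_0)\to0$, since then the total variation distance tends to zero.

Given $U$, the likelihood ratio of one point is $L_U(x,y)=d^{-1}\sum_t\exp(\beta y\,x^\top U\delta_t-\beta^2/2)$. For an independent copy $U'$,
\[
\EE_{Q_0}[L_UL_{U'}]=\frac1d\sum_te^{\beta^2u(t)},
\]
where $u$ is the kernel of the uniformly distributed matrix $U^\top U'$. Therefore
\[
1+\chi^2(Q\|Q_0)=\EE\Bigl(\frac1d\sum_te^{\beta^2u(t)}\Bigr)^{n+1}.
\]
Suppose $\max_t|u(t)|\le\beta^{-2}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the inner average is at most $1+2\beta^4/d$. By Lemma \ref{lem:signs}, the complementary event has probability at most $2d\exp(-d/(2q\beta^4))$, and the average is always at most $e^{\beta^2}$. For $n+1\le d/(4q\beta^6)$, this gives
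\[
\chi^2(Q\|Q_0)\le e^{1/(2q\beta^2)}-1+2d\,e^{-d/(4q\beta^4)},
\]
which tends to zero. \qed

\section{General Permutation Groups: Proof of Theorem \ref{thm:rank}}\label{app:general}

Part (a) is Proposition \ref{prop:upper} with $\cF=\{h^*\}$, $k=3$ and $R=3^{3/2}$. For part (b), we construct an invariant $h^*$ of norm one and a compact group $K\subset Z(G)$ such that
\begin{equation}\label{eq:goal}
\EE\exp\bigl(\lambda\ip{h^*}{h^*\circ U}\bigr)\le e^{\lambda^2v/2}\qquad\text{with }v\le72/r .
\end{equation}
Lemma \ref{lem:overlap} then gives the claim.

Decompose $\RR^d$ into mutually orthogonal real irreducible representations of $G$. Suppose that type $\rho$ has dimension $d_\rho$ and occurs $m_\rho$ times. Identify its copies by $G$-equivariant isometries, and write $x_{\rho,1},\dots,x_{\rho,m_\rho}\in\RR^{d_\rho}$ for the corresponding components of $x$. The equivariant endomorphisms of a real irreducible representation form a space of dimension $1$, $2$ or $4$ \cite[Section 13.2]{Ser77}. By Schur's lemma, $r\le4\sum_\rho m_\rho^2$. Put
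\[
k_\rho=\lfloor m_\rho/2\rfloor,\qquad r_1=\#\{\rho:m_\rho=1\},\qquad r_2=\sum_\rho k_\rho^2 .
\]
Since $m_\rho\le3k_\rho$ when $m_\rho\ge2$, we have $r\le4r_1+36r_2$. So $r_2\ge r/72$ or $r_1\ge r/8$.

\medskip\noindent\underline{\em Case I: $r_2\ge r/72$.}
The quadratics
\[
q_{\rho,i,j}(x)=d_\rho^{-1/2}\,x_{\rho,i}^\top x_{\rho,k_\rho+j},\qquad i,j\in[k_\rho],
\]
are $G$-invariant and orthonormal. Let $K=\prod_\rho O(k_\rho)$ act by $x_{\rho,k_\rho+i}\mapsto\sum_j(U_\rho)_{ij}x_{\rho,k_\rho+j}$, fixing all other components. This action is orthogonal and commutes with $G$. Define
\[
h^*=\sum_\rho\sqrt{k_\rho/r_2}\sum_{i\le k_\rho}q_{\rho,i,i}.
\]
Then $\|h^*\|=1$ and $\ip{h^*}{h^*\circ U}=r_2^{-1}\sum_\rho k_\rho\tr U_\rho$. The matrices $U_\rho$ are independent, so Lemma \ref{lem:trace} gives \eqref{eq:goal} with $v=1/r_2$.

\medskip\noindent\underline{\em Case II: $r_1\ge r/8$.}
Let $K\cong\{\pm1\}^{r_1}$ change the signs of the components of multiplicity one and fix the others. Then $K\subset Z(G)$. Let $p=\sum_i\He_3(x_i)$, and let $K_0=\{U\in K:p\circ U=p\}$.

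We first bound $|K_0|$. By Lemma \ref{lem:perm}, each element of $K_0$ is a permutation $\pi$ commuting with $G$. For a coordinate $i$, the $G$-orbit of the pair $(i,\pi(i))$ is $\{(gi,\pi(gi)):g\in G\}$. This is the graph of $\pi$ on the orbit of $i$. So $\pi$ has at most $r$ possible restrictions to each of the $\tau\le\sqrt r$ orbits, and $|K_0|\le r^{\sqrt r}$. Since $\sqrt r\ge9\log_2r$ for $r\ge2^{14}$,
\[
b:=r_1-\log_2|K_0|\ge r/8-\sqrt r\log_2r\ge r/72 .
\]

For each character $\chi:K\to\{\pm1\}$, define
\[
p_\chi=\frac1{|K|}\sum_{U\in K}\chi(U)\,p\circ U .
\]
Each $p_\chi$ is a polynomial of degree at most three. It is $G$-invariant, because $p$ is invariant and $K$ commutes with $G$. Moreover, $p=\sum_\chi p_\chi$ and $p_\chi\circ U=\chi(U)p_\chi$. In particular, the $p_\chi$ are mutually orthogonal.

It follows that $K_0$ is the intersection of the kernels of those $\chi$ for which $p_\chi\ne0$. These characters therefore span a space of dimension $b$ over $\mathbb{F}_2$. Choose a basis $\chi_1,\dots,\chi_b$ among them, and set
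\[
h^*=\frac1{\sqrt b}\sum_{j=1}^b\frac{p_{\chi_j}}{\|p_{\chi_j}\|}.
\]
Then $\|h^*\|=1$ and $\ip{h^*}{h^*\circ U}=b^{-1}\sum_j\chi_j(U)$. Linearly independent characters of a uniform element of $K$ are independent fair signs. Hence \eqref{eq:goal} holds with $v=1/b$. \qed

\end{document}
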